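# Learning Where to Ask: Optimal Active Tracking under Unknown Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner that tracks a drifting parameter should spend its labels on the directions that move. These directions are unknown, and the Fisher information does not reveal them. We show that they can be learned at asymptotically no cost. For generalized linear models, we give an algorithm that is told nothing about the drift and needs as little as one label per step. For every parameter path and on every time interval, it comes within a factor arbitrarily close to one of the best sampling distribution, sample size and piecewise polynomial linear filter in hindsight. The remainder is polylogarithmic in the horizon, plus a term of higher order in the drift. We also determine the exact asymptotic Bayes risk of active tracking for Hölder Gaussian drifts with stationary increments, and the exact local minimax risk under a mean-square bound on the drift. The same algorithm attains all of these values. Ignoring the drift can cost a factor $d$ in labels, even in $d$-dimensional linear regression.

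## 1 Introduction

A recommendation system must follow preferences that change over time, and it can afford to ask each user only a few questions. Bu, Lu and Veeravalli [1] model this as a sequence of maximum likelihood problems whose minimizers satisfy

$$\|\theta_t-\theta_{t-1}\|\le\rho \tag{1}$$

for an unknown $\rho$. Their sampling distribution minimizes the Fisher information ratio, which is the optimal criterion for a fixed parameter [3]. Their estimate of $\rho$ determines the number of labels, but not where the labels go.

Under drift, however, the value of a question depends on how quickly its answer goes stale. A stable taste need not be asked about again, however much it matters to the loss. The best sampling distribution therefore depends on the directions, speeds and smoothness of the drift. We ask whether a learner that knows none of these can do as well as one that knows them all.

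There are three obstacles: 1) the best sampling distribution depends on how old labels are weighted, and the best weights depend on the distribution; 2) the learner never sees the labels that another distribution would have produced; 3) the effect of a query lasts for an unknown time, which may differ greatly between directions.

Our contributions are as follows. Theorem 1 shows that one algorithm matches the best design and filter in hindsight, on every interval of every path. Theorem 2 gives the exact efficiency bound for active tracking under Gaussian drift and shows that the algorithm attains it. This is the counterpart, for a moving parameter, of the optimality theorem of [3]. Theorem 3 shows that the algorithm is also locally asymptotically minimax, with the exact constant and without knowing $\rho$. Our guarantees concern the excess risk summed over an interval, whereas [1] bounds the risk at individual steps using many labels per step.

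### 1.1 Related Work

In *adaptive sequential learning* [1, 2], the drift is summarized by one number. Work on *active learning of drifting classifiers* [5, 6] also bounds errors and queries in terms of the size of the drift. In *online experimental design* [4], the design is learned because the noise levels are unknown, but the parameter is fixed.

In *sensor scheduling*, the closest result is that of Le Ny, Feron and Dahleh [7]. For known linear Gaussian dynamics in continuous time, they show that a convex program gives the optimal long-run error. Our lower bound borrows their idea of averaging a schedule by Jensen's inequality. We apply it to filters, which removes the need for a state-space model, and combine it with the van Trees inequality [19].

For *passive* learners, one can adapt the window length to unknown drift [8, 9], compete with the best linear filter [10, 11], or compete with an unknown Kalman filter [13, 14]. Representing filters of long memory in a space of low dimension is an idea from spectral filtering [12, 13]. These works do not compete with the best choice of measurements. To our knowledge, no earlier result does so under unknown drift.

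We use several known tools: Lepski's method [16], Le Cam's one-step estimator, online regression with regret bounds on all intervals [17, 18], mirror descent on sampling probabilities [15, 23], and least favorable spectra [20].

Section 2 states the problem and Section 3 the algorithm. Section 4 gives the guarantees, Section 5 works out examples, and Section 6 concludes. The proofs are in the Appendices.

## 2 Problem Setting

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_A^2=v^\top Av$, and $\mathrm{Id}$ for the identity. Time intervals are sets of consecutive integers in $[1,T]$.

At time $t$ there is a pool $\{x_{1,t},\dots,x_{N,t}\}\subset\mathbb R^d$. As in [1], a sample may be queried repeatedly. Each query of $x$ returns a fresh label from the generalized linear model

$$p(y|x,\theta_t)=\exp\{y\,x^\top\theta_t-\psi(x^\top\theta_t)\},$$

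a density with respect to a fixed measure. The pools and the path $\theta_1,\dots,\theta_T\in\Theta$ are arbitrary but fixed in advance. Let $\Phi_t(\theta)=\frac1N\sum_i\psi(x_{i,t}^\top\theta)$. The expected negative log-likelihood on the pool and the excess risk of an estimate $\hat\theta_t\in\Theta$ are

$$L_{U_t}(\theta)=\Phi_t(\theta)-\theta^\top\nabla\Phi_t(\theta_t),\qquad \mathcal E_t=L_{U_t}(\hat\theta_t)-L_{U_t}(\theta_t).$$

**Designs.** Fix an integer budget $K\ge1$ and a price $\lambda\in[0,1]$ per label. The choice $\lambda=0$ gives the problem with a fixed budget. A *design* is a vector in

$$\mathcal W=\{w\in\mathbb R_+^N:1\le|w|\le K\},\qquad |w|=\textstyle\sum_iw_i .$$

It specifies a mean sample size $|w|$ and a sampling distribution $w/|w|$. With $H(x,\theta)=\psi''(x^\top\theta)xx^\top$, its Fisher information is $I_t(w,\theta)=\sum_iw_iH(x_{i,t},\theta)$. Put

$$I_{U_t}(\theta)=\nabla^2\Phi_t(\theta),\qquad A_t=\tfrac12I_{U_t}(\theta_t),\qquad C_t(w)=I_t(w,\theta_t)^{-1}.$$

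**Filters.** A *filter* is a sequence $G=(G_1,\dots,G_T)$ of $d\times d$ matrices. It acts by $(G*z)_t=\sum_{s=1}^{t-1}G_sz_{t-s}$. For an integer $r$, let $\mathcal G$ consist of the filters such that

- $\|G_s\|_F\le r/s$ for all $s$, and
- on each block $2^k\le s<2^{k+1}$, $G_s$ is a polynomial in $s$ of degree less than $r$.

No bound is placed on the memory of these filters.

**Benchmark.** For an interval $J$, define

$$R_J(G,w)=\sum_{t\in J}\|\theta_t-(G*\theta)_t\|_{A_t}^2+V_J(G,w),$$

$$V_J(G,w)=\sum_{t\in J}\sum_{s<t}\mathrm{Tr}\big(A_tG_sC_{t-s}(w)G_s^\top\big), \tag{2}$$

with $R_J=\infty$ if a required inverse does not exist. This is the quadratic risk of applying $G$ to independent unbiased estimates that attain the Cramér–Rao bound of the design $w$. Finally, let

$$R_J^*(w)=\min_{G\in\mathcal G}R_J(G,w),\qquad \nu_J(G)=\sum_{t\in J}\sum_{s<t}\|G_s\|_F^2 .$$

## 3 Algorithm

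The algorithm converts the labels of each step into a noisy but nearly unbiased estimate $Z_t$ of $\theta_t$, and predicts by filtering these estimates. It holds the design fixed during an *epoch*. At the end of the epoch it fits a filter by least squares and moves the design toward the samples that would most reduce that filter's variance.

Fix $\delta\in(0,1/10]$ and let $\mathcal W_\delta=\{w\in\mathcal W:w_i\ge\delta/N\text{ for all }i\}$. The constants $\kappa$ and $B$ are specified in Section 4.1.

> **Algorithm 1: Active tracking with a learned design**
>
> Set $w_1=(K/N,\dots,K/N)$ and $a=1$. For $t=1,\dots,T$:
>
> **1. Pilot.** For $1\le h<t$, let $\tilde\theta_{t,h}$ minimize $\sum_{u=t-h}^{t-1}[\Phi_u(\theta)-\theta^\top q_u]$ over $\Theta$. Take the largest $h$ such that $\|\tilde\theta_{t,h}-\tilde\theta_{t,h'}\|\le2\kappa/\sqrt{h'}$ for all $h'\le h$, and set $\tilde\theta_t=\tilde\theta_{t,h}$. The point $\tilde\theta_1\in\Theta$ is arbitrary. Define $\tilde A_t,\tilde C_t(w)$ as $A_t,C_t(w)$ with $\tilde\theta_t$ in place of $\theta_t$.
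>
> **2. Predict.** Obtain $G^t\in\mathcal G$ from the online regression routine and set $\bar\theta_t=(G^t*Z)_t$. Output the $\tilde A_t$-projection $\hat\theta_t$ of $\bar\theta_t$ onto $\{\theta\in\Theta:\|\theta-\tilde\theta_t\|\le\delta m/L\}$, where $m,L$ are as in Assumption 1.
>
> **3. Query.** Make $K$ independent draws. Each queries sample $i$ with probability $w_{i,t}/K$, and queries nothing with the remaining probability. Summing over the pairs $(i,y)$ obtained, set
> $$q_t=\sum_{(i,y)}\frac{y\,x_{i,t}}{Nw_{i,t}},\qquad Z_t=\tilde\theta_t+\tilde C_t(w_t)\sum_{(i,y)}x_{i,t}\big(y-\psi'(x_{i,t}^\top\tilde\theta_t)\big).$$
> Give the regression routine the loss $\ell_t(G)=\|Z_t-(G*Z)_t\|_{\tilde A_t}^2$.
>
> **4. Fit.** For each $J=[a',t]$ with $a\le a'\le t$, compute
> $$\hat G_J\in\operatorname*{argmin}_{G\in\mathcal G}\sum_{u\in J}\ell_u(G),\qquad g_J=\nabla_w\tilde V_J(\hat G_J,w_t),\qquad \bar g_J=g_J+\lambda|J|\mathbf 1,$$
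> where $\tilde V_J$ is (2) with $\tilde A,\tilde C$ in place of $A,C$.
>
> **5. Update.** If $\nu_J(\hat G_J)+\lambda|J|\le B$ for all these $J$, keep $w_{t+1}=w_t$. Otherwise close the epoch: set
> $$w_{t+1}=\operatorname*{argmin}_{w\in\mathcal W_\delta}\big\{B^{-2}\,\bar g_{[a,t-1]}^\top w+D(w\|w_t)\big\}$$
> and then $a=t+1$. Here $D(w\|v)=\sum_i[w_i\log(w_i/v_i)-w_i+v_i]$ and $\bar g_\emptyset=0$.

The regression routine is Follow-the-Leading-History [18] run over Online Newton Step [17]. Each time step requires polynomially many convex programs, which we treat as solved exactly.

Step 5 measures the length of an epoch by accumulated variance and label cost. This is why the algorithm does not need to know the time scale of the drift.

## 4 Theoretical Performance Guarantees

Section 4.2 shows that the labels collected under one design suffice to compare it with every other design. Section 4.3 turns this into a guarantee for all paths. Section 4.4 compares the algorithm with arbitrary active learners.

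### 4.1 Assumptions

**Assumption 1.** There are known constants $L\ge1$ and $m>0$ such that:

1. $\Theta$ is convex and compact, $\|\theta\|\le L$ on $\Theta$, and $\|x_{i,t}\|\le1$.
2. $|\psi'(0)|\le L$, and $0<\psi''\le L$ and $|\psi'''|\le L$ on $\mathbb R$.
3. $I_{U_t}(\theta)\succeq m\,\mathrm{Id}$ for all $t$ and all $\theta\in\Theta$.

This covers linear and logistic regression. Let

$$\Lambda=\max\{d,K,L,1/m,r,1/\delta,\log(NT)\}.$$

The letter $c$ denotes absolute constants that may change from line to line, and $a\lesssim b$ means $a\le\Lambda^cb$. We take $\kappa$, and then $B$, to be sufficiently large absolute powers of $\Lambda$.

The path enters the remainder through the following quantity. Let $h_t$ be the largest $h\in[1,t-1]$ such that $\max_{s\le h}\|\theta_t-\theta_{t-s}\|\le h^{-1/2}$, with $h_t=1$ if there is none. Set

$$\omega_t=h_t^{-1/2},\qquad \Omega_J=\sum_{t\in J}\sum_{s=0}^{t-1}\frac{\omega_{t-s}^4}{s+1}.$$

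Under (1) we have $\omega_t^4\le4(t^{-2}+\rho^{4/3})$, and therefore

$$\Omega_J\le4(1+\log T)\big(2+|J|\rho^{4/3}\big). \tag{3}$$

### 4.2 Estimating the Value of a Label

The next three lemmas hold on a common event of probability at least $1-T^{-2}$. They are valid for any rule that chooses $w_t\in\mathcal W_\delta$ from the past, so their constants do not depend on $B$.

**Lemma 1.** *Write $Z_t=\theta_t+\beta_t+\xi_t$, where $\theta_t+\beta_t$ is the mean of $Z_t$ given the past, and let $\Sigma_t$ be the conditional covariance. For all $t$,*

$$\|Z_t\|\lesssim1,\qquad\|\tilde\theta_t-\theta_t\|\lesssim\omega_t,\qquad\|\beta_t\|\lesssim\omega_t^2,\qquad\|\Sigma_t-C_t(w_t)\|\lesssim\omega_t .$$

**Lemma 2.** *Let $J$ be any interval on which $w_t$ equals a single design $w$. For all $\gamma\in(0,1]$,*

$$R_J(\hat G_J,w)\le(1+\gamma)R_J^*(w)+(\Lambda/\gamma)^c(1+\Omega_J), \tag{4}$$

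$$\sum_{t\in J}\mathcal E_t\le(1+\delta)^2R_J^*(w)+\Lambda^c(1+\Omega_J). \tag{5}$$

The central step is that the observable vector $g_J$ is a subgradient of the unknown function $R_J^*$, up to a small *relative* error. The comparison allows each rival design to use its own best filter.

**Lemma 3.** *For $J$ and $w$ as in Lemma 2, and every $w'\in\mathcal W_\delta$,*

$$\|g_J\|_\infty\lesssim\nu_J(\hat G_J)\lesssim R_J^*(w')+1+\Omega_J, \tag{6}$$

$$R_J^*(w)+g_J^\top(w'-w)\le(1+\delta)R_J^*(w')+\Lambda^c(1+\Omega_J). \tag{7}$$

### 4.3 Sampling Distribution and Sample Size

**Theorem 1.** *Suppose Assumption 1 holds. For every path, with probability at least $1-T^{-2}$, Algorithm 1 satisfies, simultaneously for all intervals $J$,*

$$\sum_{t\in J}\big(\mathcal E_t+\lambda|w_t|\big)\le(1+6\delta)\inf_{G\in\mathcal G,\;w\in\mathcal W}\big\{R_J(G,w)+\lambda|w||J|\big\}+\Lambda^c(1+\Omega_J).$$

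*The same bound holds in expectation. Under (1), the last term is at most $\Lambda^c(1+|J|\rho^{4/3})$.*

For a fixed budget, the optimal risk per step is of order $\rho^{2/3}$ in the worst case and of order $\rho$ for a random walk. The remainder $\rho^{4/3}$ is of higher order than both. Since the bound holds on all intervals, the comparator may change its design and filter when the character of the drift changes.

**Remark 1.** Theorem 1 also covers the warm-started recursion $z_{t+1}=z_t+S(Z_t-z_t)$, whose filter is $G_s=S(\mathrm{Id}-S)^{s-1}$. Suppose $S$ has eigenvalues in $[0,1]$ and an eigenbasis of condition number $\chi$, and let $r\ge c(\chi\sqrt d+\log T)$. Then $\|G_s\|_F\le\chi\sqrt d/s$. For $h\ge4$, the function $z\mapsto a(1-a)^{z-1}$ is bounded by $4/h$ on the disc $|z-3h/2|\le h$, uniformly in $a\in[0,1]$. Taylor expansion on each block, with exact interpolation for $s<4$, gives $G'\in\mathcal G$ with $\|G_s-G'_s\|_F\le1/(sT)$. For designs in $\mathcal W_\delta$, this changes $R_J$ by $\lesssim1$. No lower bound on the step sizes is needed.

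### 4.4 Optimality among All Active Learners

We now let the drift become slow. Fix one pool for all times, the budget $K$, and an interior point $\theta^\circ$ of $\Theta$. Put $A=\frac12I_U(\theta^\circ)$ and $M_w=I(w,\theta^\circ)$.

Let $n\to\infty$ be the time scale of the drift, and let $\lambda=\lambda_0/n$ for a fixed $\lambda_0\ge0$. The horizon is $T=n\tau$, where the integer $\tau$ grows faster than every power of $\log n$ and slower than every positive power of $n$. We run Algorithm 1 with $r=1/\delta=\lceil\log T\rceil$.

A learner that queries $K_t$ labels at time $t$ is *admissible* if $K_t\le KT$ and $T\le\mathbb E\sum_tK_t\le KT$. It may choose each query from all earlier labels, use any estimator, and see the labels of time $t$ before choosing $\hat\theta_t$. It may also know $\theta^\circ$ and the law of the path. Its normalized cost is

$$\mathcal C_n=\frac nT\,\mathbb E\sum_{t=1}^T(\mathcal E_t+\lambda K_t).$$

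Let $X$ be any centered Gaussian process in $\mathbb R^d$, indexed by $\mathbb R$, with stationary increments. Assume $X(0)=0$ and $\mathbb E\|X(u)\|^2=O(|u|^\alpha)$ as $u\to0$, for some $\alpha>0$. Examples include Brownian motion with any covariance, fractional Brownian motion, and smooth or periodic stationary processes with their initial value subtracted. Consider the path

$$\theta_t=\theta^\circ+n^{-1/2}\big(\tau^2\zeta+X(t/n)\big), \tag{8}$$

where the independent vector $\zeta\sim\mathcal N(0,\mathrm{Id})$ represents an unknown starting point. The path leaves $\Theta$ with negligible probability, and the labels remain well defined if it does.

A *kernel* is a square-integrable function $f:[0,\infty)\to\mathbb R^{d\times d}$ with bounded support and $\int f=\mathrm{Id}$. For $M_w\succ0$, define

$$\mathcal V(f,w)=\int\mathrm{Tr}\big(Af(u)M_w^{-1}f(u)^\top\big)du+\lambda_0|w|,$$

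$$\mathcal R_X(f,w)=\mathbb E\Big\|\int f(u)X(-u)\,du\Big\|_A^2+\mathcal V(f,w),\qquad\Psi(X)=\inf_{f,\;w\in\mathcal W}\mathcal R_X(f,w).$$

**Theorem 2.** *Suppose Assumption 1 holds and the path follows (8). Every admissible learner has $\liminf_n\mathcal C_n\ge\Psi(X)$. Algorithm 1, which knows neither $\theta^\circ$ nor the law of $X$, has $\mathcal C_n\to\Psi(X)$.*

We next treat the mean-square form of (1). Put $\rho=n^{-3/2}$. Let $\mathcal P_n$ contain all laws of paths that stay within $n^{-1/4}$ of $\theta^\circ$ and satisfy $\sum_t\mathbb E\|\theta_t-\theta_{t-1}\|^2\le T\rho^2$. A path obeying (1) moves by only $o(n^{-1/4})$ over the horizon, so the first condition merely locates it. For a kernel $f$, let $k_f(u)=\int_u^\infty f$, and let $\hat k_f(\upsilon)=\int_0^\infty e^{-i\upsilon u}k_f(u)\,du$.

**Theorem 3.** *Suppose Assumption 1 holds. The minimax cost over $\mathcal P_n$ among admissible learners converges to*

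$$\Psi^*=\inf_{f,\;w\in\mathcal W}\Big\{\sup_{\upsilon\in\mathbb R}\|A^{1/2}\hat k_f(\upsilon)\|^2+\mathcal V(f,w)\Big\},$$

*and so does the worst-case cost of Algorithm 1.*

## 5 Examples

We take $\lambda_0=0$ in this section.

### 5.1 Random-Walk Preferences

The recommendation experiment in [1] perturbs the user's vector randomly at each step. For a Gaussian random walk, our bound takes the Kalman–Bucy form familiar from [7].

**Proposition 1.** *Let $X$ be Brownian motion with covariance $Q\succeq0$. Then $\inf_f\mathcal R_X(f,w)=\mathrm{Tr}(AP_w)$, where*

$$P_w=M_w^{-1/2}\big(M_w^{1/2}QM_w^{1/2}\big)^{1/2}M_w^{-1/2}.$$

The Fisher information ratio is proportional to $\mathrm{Tr}(AM_w^{-1})$. Under this drift, $M_w^{-1}$ must be replaced by its geometric mean with $Q$. Algorithm 1 attains the resulting optimum without knowing $Q$, or that the path is a random walk.

### 5.2 The Price of Ignoring the Drift

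For a fixed parameter in linear regression, the optimal design does not depend on the labels. Under drift, such designs can lose a factor of exactly $d$.

**Proposition 2.**

*(a) Consider linear regression with unit noise on the pool $e_1,\dots,e_d$, and Brownian drift with covariance $e_je_j^\top$ for an unknown $j$. Algorithm 1 has $\mathcal C_n\to1/(2d\sqrt K)$ for every $j$. Suppose an admissible learner with budget $K'$ either chooses its queries without looking at labels, or samples uniformly with any sample size rule. Then $\liminf_n\max_j\mathcal C_n\ge1/(2\sqrt{dK'})$. It therefore needs $K'\ge dK$ to match Algorithm 1.*

*(b) For every pool and every $\theta^\circ$, there is a distribution $\Gamma$ such that $\mathcal R_X(f,dK\Gamma)\le\mathcal R_X(f,w)$ for all $X$, $f$ and $w\in\mathcal W$.*

In part (a), the uniform distribution minimizes the Fisher information ratio. The lower bound thus applies to the sampling distribution of [1], whatever estimator is used with it.

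## 6 Conclusions

The optimal way to query a drifting model depends on the drift, and it can be learned from the labels that are collected for tracking. One algorithm matches the best design in hindsight on every interval, is asymptotically Bayes optimal for Gaussian drifts, and is locally asymptotically minimax. We have not optimized the power of $\Lambda$ or tested the algorithm numerically. The results do not cover paths that react to the learner, and the exact constant in Theorem 3 is for the mean-square version of (1).

## References

[1] Y. Bu, J. Lu, V. V. Veeravalli. Active and adaptive sequential learning. arXiv:1805.11710, 2018.

[2] C. Wilson, V. V. Veeravalli, A. Nedić. Adaptive sequential stochastic optimization. arXiv:1610.01970, 2016.

[3] K. Chaudhuri, S. Kakade, P. Netrapalli, S. Sanghavi. Convergence rates of active learning for maximum likelihood estimation. NIPS, 2015.

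[4] X. Fontaine, P. Perrault, M. Valko, V. Perchet. Online A-optimal design and active linear regression. ICML, 2021.

[5] S. Hanneke, V. Kanade, L. Yang. Learning with a drifting target concept. ALT, 2015.

[6] E. Moroshko, K. Crammer. Selective sampling with drift. AISTATS, 2014.

[7] J. Le Ny, E. Feron, M. Dahleh. Scheduling Kalman filters in continuous time. arXiv:0810.5148, 2008.

[8] A. Mazzetto, E. Upfal. An adaptive algorithm for learning with unknown distribution drift. NeurIPS, 2023.

[9] C. Huang, K. Wang. A stability principle for learning under nonstationarity. Operations Research, 2025.

[10] T. Moon, T. Weissman. Universal FIR MMSE filtering. IEEE Trans. Signal Processing, 2009.

[11] Z. Harchaoui, A. Juditsky, A. Nemirovski, D. Ostrovsky. Adaptive recovery of signals by convex optimization. COLT, 2015.

[12] E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. NIPS, 2017.

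[13] P. Rashidinejad, J. Jiao, S. Russell. SLIP: Learning to predict in unknown dynamical systems with long-term memory. NeurIPS, 2020.

[14] L. Ye, A. Zhang, M. Chi, B. Du, J. Hu. Online learning of Kalman filtering: from output to state estimation. arXiv:2603.27159, 2026.

[15] H. Namkoong, A. Sinha, S. Yadlowsky, J. Duchi. Adaptive sampling probabilities for non-smooth optimization. ICML, 2017.

[16] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1990.

[17] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[18] E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.

[19] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[20] H. V. Poor. On robust Wiener filtering. IEEE Trans. Automatic Control, 1980.

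[21] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian J. Math., 1960.

[22] K. Fan. Minimax theorems. Proc. Nat. Acad. Sci., 1953.

[23] A. Beck, M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. Operations Research Letters, 2003.

## A Proof of Lemma 1

For $w\in\mathcal W_\delta$ and $\theta\in\Theta$, Assumption 1 gives $\delta m\,\mathrm{Id}\preceq I_t(w,\theta)\preceq KL\,\mathrm{Id}$. Hence $H(x_{i,t},\theta)$, $I_{U_t}(\theta)$ and $I_t(w,\theta)^{-1}$ have norms, and Lipschitz constants in $\theta$, that are $\lesssim1$. Also,

$$\nu_J(G)\lesssim V_J(G,w)\lesssim\nu_J(G). \tag{9}$$

Let $\mathcal F_t$ be the history through time $t$. We use the following standard martingale bound. Suppose real martingale differences $Y_u$ satisfy $\mathbb E[e^{|Y_u|/a_u}\mid\mathcal F_{u-1}]\le2$ for predictable $a_u$. Then, for deterministic $v>0$ and $z\ge1$,

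$$\mathbb P\Big\{\Big|\sum_uY_u\Big|>cz\sqrt v,\ \sum_ua_u^2\le v\Big\}\le2e^{-z}. \tag{10}$$

To see this, stop before $\sum a_u^2$ exceeds $v$ and apply the Chernoff bound with a parameter of order $v^{-1/2}$. Appendices A and B use (10) at most $\exp(\Lambda^c)$ times. Taking $z$ to be a large enough power of $\Lambda$ makes all of these bounds hold with probability at least $1-T^{-2}$. This is the common event of Section 4.2.

A centered label with natural parameter $\eta$ has log moment generating function $\psi(\eta+s)-\psi(\eta)-s\psi'(\eta)\le Ls^2/2$. Since $Nw_{i,t}\ge\delta$, the variables $\|q_t\|$, $\|Z_t\|$ and $\|\xi_t\|$ are conditionally sub-Gaussian with parameter $\lesssim1$. In particular, $\|Z_t\|\lesssim1$ and $\|\xi_t\|\lesssim1$ on the common event.

We have $\mathbb E[q_u\mid\mathcal F_{u-1}]=\nabla\Phi_u(\theta_u)$. Suppose the set defining $h_t$ is nonempty, and let $h\le h_t$. Strong convexity and (10) give

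$$m\|\tilde\theta_{t,h}-\theta_t\|\le\Big\|\frac1h\sum_{u=t-h}^{t-1}\big(\nabla\Phi_u(\theta_t)-q_u\big)\Big\|\le\frac{L+\Lambda^c}{\sqrt h}.$$

Choose $\kappa$ so that this yields $\|\tilde\theta_{t,h}-\theta_t\|\le\kappa/\sqrt h$. Then $h_t$ passes the test in Step 1, so the selected window is at least $h_t$. Comparing with $\tilde\theta_{t,h_t}$ gives $\|\tilde\theta_t-\theta_t\|\le3\kappa\omega_t$. If the set defining $h_t$ is empty, then $\omega_t=1$ and the error is at most $2L$.

Finally, put $e=\theta_t-\tilde\theta_t$. The sum in the definition of $Z_t$ has conditional mean

$$\sum_iw_{i,t}x_{i,t}\big(\psi'(x_{i,t}^\top\theta_t)-\psi'(x_{i,t}^\top\tilde\theta_t)\big)=I_t(w_t,\tilde\theta_t)e+O(KL\|e\|^2).$$

Its conditional covariance is $I_t(w_t,\theta_t)+O(KL^2\|e\|^2)$. Multiplying by $\tilde C_t(w_t)$ gives $\|\beta_t\|\lesssim\|e\|^2$ and $\|\Sigma_t-C_t(w_t)\|\lesssim\|e\|$. ∎

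## B Proof of Lemma 2

For $Y\ge0$, write $Y'\approx Y$ if

$$|Y'-Y|\le\gamma Y+(\Lambda/\gamma)^c(1+\Omega_J)\quad\text{for all }\gamma\in(0,1].$$

This relation is transitive, after changing $c$. It holds whenever $|Y'-Y|\lesssim\sqrt{(1+Y)(1+\Omega_J)}+\Omega_J$. We also use the elementary inequality

$$\omega\le\eta+\omega^4/\eta^3\qquad(\omega\ge0,\ \eta>0). \tag{11}$$

For a sequence of predictions $y_t$, define

$$\mathrm{Err}(y)=\sum_{t\in J}\|\theta_t-y_t\|_{\tilde A_t}^2,\qquad\mathrm{Obs}(y)=\sum_{t\in J}\big(\|Z_t-y_t\|_{\tilde A_t}^2-\|Z_t-\theta_t\|_{\tilde A_t}^2\big).$$

The set $\mathcal G$ is the unit ball of the norm $\max_s s\|G_s\|_F/r$ on a space of dimension $\lesssim1$. It therefore has a $1/T$-net of size at most $\exp(\Lambda^c)$. We apply (10) for all intervals and all points of this net. Moving $G$ to the nearest net point changes each sum below by $\lesssim1$, so the conclusions hold for all $G\in\mathcal G$. Note that $\sum_s\|G_s\|_F\lesssim1$ and $\sum_ss\|G_s\|_F^2\lesssim1$.

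**Step 1: filtered noise.** Let $b$ be the vector with blocks $A_t^{1/2}(\theta_t-(G*\theta)_t)$ for $t\in J$. Let $\mathsf M$ have blocks $A_t^{1/2}G_{t-u}$ for $t\in J$ and $u<t$, and zero blocks elsewhere. Put $\mathsf Q=\mathsf M^\top\mathsf M$. These objects are deterministic. Young's convolution inequality gives $\|\mathsf M\|\lesssim1$, and so

$$\|\mathsf Q\|_F^2\lesssim\|\mathsf M\|_F^2\lesssim\nu_J(G).$$

We expand $\|b-\mathsf M\xi\|^2$ and apply (10) to each random term.

- The linear term satisfies $|b^\top\mathsf M\xi|\lesssim\|b\|$.
- The diagonal terms satisfy $\big|\sum_u[\xi_u^\top\mathsf Q_{uu}\xi_u-\mathrm{Tr}(\mathsf Q_{uu}\Sigma_u)]\big|\lesssim\|\mathsf Q\|_F$.
- For the other terms, put $v_u=\sum_{u'<u}\mathsf Q_{uu'}\xi_{u'}$. Applying (10) to each coordinate gives $\sum_u\|v_u\|^2\lesssim\|\mathsf Q\|_F^2$. The $v_u$ are predictable, so a second application gives $|\sum_uv_u^\top\xi_u|\lesssim\|\mathsf Q\|_F$.

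By (9), it follows that

$$\Big|\|b-\mathsf M\xi\|^2-\|b\|^2-\sum_{t\in J}\sum_{s<t}\mathrm{Tr}(A_tG_s\Sigma_{t-s}G_s^\top)\Big|\lesssim\sqrt{1+R_J(G,w)}.$$

Now replace $\Sigma_{t-s}$ by $C_{t-s}(w)$. For each $s$, at most $s$ values of $t\in J$ have $t-s\notin J$. These terms contribute $\lesssim\sum_ss\|G_s\|_F^2\lesssim1$, whatever designs were used before $J$. By Lemma 1 and (11), the remaining terms contribute

$$\lesssim\sum_{t\in J}\sum_{s<t}\omega_{t-s}\|G_s\|_F^2\lesssim\eta\,\nu_J(G)+\Omega_J/\eta^3 .$$

Taking $\eta=\gamma\Lambda^{-c}$ shows that $\|b-\mathsf M\xi\|^2\approx R_J(G,w)$.

**Step 2: pilot errors.** By Cauchy–Schwarz and Lemma 1,

$$\sum_{t\in J}\|(G*\beta)_t\|^2\lesssim\sum_{t\in J}\sum_{s<t}\|G_s\|\,\omega_{t-s}^4\lesssim\Omega_J .$$

Thus $\sum_{t\in J}\|\theta_t-(G*Z)_t\|_{A_t}^2\approx\|b-\mathsf M\xi\|^2$. For any $v$ with $\|v\|\lesssim1$, (11) gives

$$\big|\|v\|_{\tilde A_t}^2-\|v\|_{A_t}^2\big|\lesssim\omega_t\|v\|^2\lesssim\eta\|v\|_{A_t}^2+\omega_t^4/\eta^3 .$$

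Hence $\mathrm{Err}(G*Z)\approx R_J(G,w)$.

**Step 3: observed losses.** Let $y$ be $G*Z$ or $\bar\theta$. Both are predictable, and

$$\mathrm{Obs}(y)-\mathrm{Err}(y)=2\sum_{t\in J}(\xi_t+\beta_t)^\top\tilde A_t(\theta_t-y_t).$$

Apply (10) with $v$ ranging over the powers of two in $[1,\Lambda^cT]$. This bounds the part involving $\xi$ by $\Lambda^c\sqrt{1+\mathrm{Err}(y)}$. The part involving $\beta$ is $\lesssim\sqrt{\Omega_J\,\mathrm{Err}(y)}$. Thus $\mathrm{Obs}(y)\approx\mathrm{Err}(y)$.

In particular, $\mathrm{Obs}(G*Z)\approx R_J(G,w)$ uniformly over $\mathcal G$. Since $\hat G_J$ minimizes $\mathrm{Obs}(G*Z)$, we obtain (4).

**Step 4: predictions.** Consider $\alpha$-exp-concave losses on a convex set of dimension $D$, with gradient norm times diameter at most $\Delta$. Online Newton Step has regret $O((1/\alpha+\Delta)D\log T)$ [17]. Follow-the-Leading-History extends this bound to every interval [18].

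Equip $\mathcal G$ with the Euclidean norm $(\sum_ss\|G_s\|_F^2)^{1/2}$. Since $\|Z_t\|\lesssim1$, we have $D,\Delta\lesssim1$ and $\ell_t\lesssim1$ on $\mathcal G$. A squared norm of an affine function is $\alpha$-exp-concave wherever it is at most $1/(2\alpha)$. The routine, tuned with these bounds, therefore satisfies

$$\mathrm{Obs}(\bar\theta)\le\min_{G\in\mathcal G}\mathrm{Obs}(G*Z)+\Lambda^c.$$

By Step 3, $\mathrm{Err}(\bar\theta)\le(1+\delta)R_J^*(w)+\Lambda^c(1+\Omega_J)$.

Suppose $\|\tilde\theta_t-\theta_t\|\le\delta m/L$. Then $\theta_t$ lies in the convex set onto which $\bar\theta_t$ is projected. On this set $I_{U_t}(\theta)\preceq(1+\delta)I_{U_t}(\tilde\theta_t)$. Taylor's theorem gives

$$\mathcal E_t\le(1+\delta)\|\hat\theta_t-\theta_t\|_{\tilde A_t}^2\le(1+\delta)\|\bar\theta_t-\theta_t\|_{\tilde A_t}^2.$$

Otherwise Lemma 1 gives $1\lesssim\omega_t$, and so $\mathcal E_t\le2L^3\lesssim\omega_t^4$. Summing over $J$ proves (5). ∎

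## C Proof of Lemma 3

Write $\hat G=\hat G_J$, let $G'$ attain $R_J^*(w')$, and put $S=R_J^*(w')+1+\Omega_J$. By (9), $R_J^*(w)\le R_J(G',w)\lesssim S$. Together with (4) and (9), this gives

$$\nu_J(\hat G)+\nu_J(G')\lesssim S. \tag{12}$$

Differentiating (2) gives

$$\partial_{w_i}V_J(G,w)=-\sum_{t\in J}\sum_{u<t}\mathrm{Tr}\big(A_tG_{t-u}C_u(w)H(x_{i,u},\theta_u)C_u(w)G_{t-u}^\top\big). \tag{13}$$

This is a negative semidefinite quadratic form in $G$, of absolute value $\lesssim\nu_J(G)$. The same holds for $\tilde V_J$. This proves (6).

The function $R_J$ is jointly convex in $(G,w)$, because $(v,M)\mapsto v^\top M^{-1}v$ is convex and the Fisher information is linear in $w$. For $\eta\in(0,1)$, let

$$G^\eta=\hat G+\eta(G'-\hat G),\qquad w^\eta=w+\eta(w'-w),\qquad g^\eta=\nabla_wV_J(G^\eta,w).$$

We have $R_J^*(w)\le R_J(G^\eta,w)$. Convexity in $w$, followed by joint convexity, therefore gives

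$$R_J^*(w)+\eta\,(g^\eta)^\top(w'-w)\le R_J(G^\eta,w^\eta)\le(1-\eta)R_J(\hat G,w)+\eta R_J^*(w').$$

Insert (4) with $\gamma=\eta^2$, subtract $(1-\eta)R_J^*(w)$, and divide by $\eta$:

$$R_J^*(w)+(g^\eta)^\top(w'-w)\le R_J^*(w')+\eta R_J^*(w)+(\Lambda/\eta)^c(1+\Omega_J). \tag{14}$$

It remains to replace $g^\eta$ by $g_J$. Cauchy–Schwarz for the form (13), together with (12), gives

$$\|g^\eta-g^0\|_\infty\lesssim\sqrt{\nu_J(G^\eta-\hat G)\,\nu_J(G^\eta+\hat G)}\lesssim\eta S.$$

By Lemma 1 and (11),

$$\|g^0-g_J\|_\infty\lesssim\sum_{t\in J}\sum_{s<t}(\omega_t+\omega_{t-s})\|\hat G_s\|_F^2\lesssim\eta S+\Omega_J/\eta^3 .$$

Since $\|w'-w\|_1\le2K$, the left side of (7) is at most

$$(1+\Lambda^{c_0}\eta)R_J^*(w')+(\Lambda/\eta)^c(1+\Omega_J)$$

for an absolute constant $c_0$. Take $\eta=\delta\Lambda^{-c_0}$. ∎

## D Proof of Theorem 1

Fix an interval $J$, a filter $G\in\mathcal G$ and a design $w'\in\mathcal W_\delta$. For $E\subseteq J$, write $\bar R_E=R_E(G,w')+\lambda|w'||E|$. Both $\bar R_E$ and $\Omega_E$ are sums of nonnegative terms over $t\in E$.

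The *body* of an epoch is the epoch without its closing step, if it has one. Let $E$ be a subinterval of a body, with design $w$. By Step 5, $\nu_E(\hat G_E)+\lambda|E|\le B$. Thus $\|\bar g_E\|_\infty\lesssim B$ by (6). Combining (5) and (7) gives

$$\sum_{t\in E}(\mathcal E_t+\lambda|w_t|)\le(1+\delta)^3\bar R_E+(1+\delta)^2\bar g_E^\top(w-w')+\Lambda^c(1+\Omega_E). \tag{15}$$

Suppose $J$ contains $k$ complete closed epochs. They are consecutive, and $J$ meets at most two others. Denote their bodies by $E_j$ and their designs by $w^j$.

Negative entropy is $1/K$-strongly convex on $\mathcal W$ in the $\ell_1$ norm. The mirror descent inequality [23] therefore gives

$$\sum_{j=1}^k\bar g_{E_j}^\top(w^j-w')\le B^2D(w'\|w^1)+\frac K{2B^2}\sum_{j=1}^k\|\bar g_{E_j}\|_\infty^2\lesssim B^2+k,$$

since $D\le K\log(NK/\delta)+K$ on $\mathcal W_\delta\times\mathcal W_\delta$.

For each of the two other epochs, apply (15) to the intersection of its body with $J$. The linear term there is $\lesssim B$. Each closing step costs at most $2L^3+K$. Altogether,

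$$\sum_{t\in J}(\mathcal E_t+\lambda|w_t|)\le(1+\delta)^3\bar R_J+\Lambda^{c_1}(B^2+k+\Omega_J). \tag{16}$$

Each closed epoch contains an interval $E$ that triggered its closure, and the design is constant on $E$. By (6) and $|w'|\ge1$,

$$B<\nu_E(\hat G_E)+\lambda|E|\le\Lambda^{c_2}(\bar R_E+1+\Omega_E).$$

Summing gives $kB\le\Lambda^{c_2}(\bar R_J+k+\Omega_J)$. The constants $c_1,c_2$ do not depend on $B$, so we may take $B\ge2\Lambda^{c_1+c_2}/\delta$. Then $\Lambda^{c_1}k\le\delta(\bar R_J+\Omega_J)$, and the right side of (16) is at most

$$\big((1+\delta)^3+\delta\big)\bar R_J+\Lambda^c(1+\Omega_J).$$

For an arbitrary $w\in\mathcal W$, take $w'=(1-\delta)w+\delta|w|\mathbf 1/N$. Then $w'\in\mathcal W_\delta$, $|w'|=|w|$ and $R_J(G,w')\le R_J(G,w)/(1-\delta)$. For $\delta\le1/10$ we have $((1+\delta)^3+\delta)/(1-\delta)\le1+6\delta$, which proves the bound.

The failure event contributes at most $(2L^3+K)/T$ to the expectation. The last claim follows from (3). ∎

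## E Proof of Theorem 2

From here on, $O(\cdot)$ may depend on all fixed quantities. Stationarity of the increments gives $\mathbb E\|X(u)\|^2=O(1+u^2)$. Call a path *typical* if

$$\max_t\|\theta_t-\theta^\circ\|\le n^{-1/4},\qquad\max_{|t-u|\le n}\|\theta_t-\theta_u\|\le n^{-3/8}.$$

By Gaussian tail bounds, the probability of an atypical path is smaller than every power of $1/n$. All quantities below have polynomially bounded second moments, so atypical paths contribute $o(1)$.

### E.1 Lower bound

Pass to a subsequence on which $\mathcal C_n$ is bounded.

**Reduction to quadratic loss.** Let $\theta'_t=\hat\theta_t$ if $\|\hat\theta_t-\theta^\circ\|\le n^{-1/8}$, and let $\theta'_t=\theta^\circ$ otherwise. On typical paths,

$$\mathcal E_t\ge(1-o(1))\|\theta'_t-\theta_t\|_A^2 .$$

In the first case this is Taylor's theorem. In the second, $\mathcal E_t\ge\frac m2(n^{-1/8}-n^{-1/4})^2$, while the right side is $O(n^{-1/2})$.

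**Information.** Let $K_{i,u}$ count the queries of $x_i$ at time $u$. Define

$$\bar w_i=\frac1T\sum_u\mathbb EK_{i,u},\qquad\bar M_u=\sum_i\mathbb E[K_{i,u}H(x_i,\theta_u)]+\frac{\mathrm{Id}}n,\qquad\bar M=\frac1T\sum_u\bar M_u .$$

Then $\bar w\in\mathcal W$ and $\bar M=M_{\bar w}+o(1)$.

Write $\theta_u=\theta^\circ+S_uz$, with $z$ a standard Gaussian vector. Consider the joint density of $z$ and the history through time $t$. The factors describing the learner's choices do not depend on $z$, so its score in $z$ is

$$\mathsf s=-z+\sum_{u\le t}S_u^\top\sum_{(i,y)\text{ at time }u}x_i\big(y-\psi'(x_i^\top\theta_u)\big).$$

Given $z$, the label terms are martingale differences. Hence $\mathbb E\,\mathsf s\mathsf s^\top\preceq\mathrm{Id}+\sum_{u\le t}S_u^\top\bar M_uS_u$. Integration by parts gives $\mathbb E(\theta'_t-\theta_t)\mathsf s^\top=S_t$. The matrix Cauchy–Schwarz inequality now yields the van Trees bound

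$$\mathbb E(\theta'_t-\theta_t)(\theta'_t-\theta_t)^\top\succeq S_t\Big(\mathrm{Id}+\sum_{u\le t}S_u^\top\bar M_uS_u\Big)^{-1}S_t^\top .$$

The right side is the posterior covariance of $\theta_t$ given observations $\theta_u+\mathcal N(0,\bar M_u^{-1})$, $u\le t$, with independent noises. In that model the posterior mean is linear in the centered observations. Denote its coefficient at lag $s$ by $G^{(t)}_s$ for $0\le s<t$, and set $G^{(t)}_s=0$ for $s\ge t$. Put

$$D_t=\mathrm{Id}-\sum_sG^{(t)}_s,\qquad Y_t=\sum_sG_s^{(t)}\big(X(t/n)-X((t-s)/n)\big).$$

Then

$$n\,\mathbb E\|\theta'_t-\theta_t\|_A^2\ge\tau^4\|A^{1/2}D_t\|_F^2+\mathbb E\|D_tX(t/n)+Y_t\|_A^2+n\sum_{s<t}\mathrm{Tr}\big(AG^{(t)}_s\bar M_{t-s}^{-1}G_s^{(t)\top}\big).$$

The middle term is at least $(1-1/\tau)\mathbb E\|Y_t\|_A^2-O(\tau^3)\|A^{1/2}D_t\|_F^2$. Moreover, $Y_t$ has the law of $-\sum_sG^{(t)}_sX(-s/n)$.

**Averaging.** Let $\bar G_s$ and $\bar D$ be the averages of $G_s^{(t)}$ and $D_t$ over $t\le T$. For each $s$, matrix Cauchy–Schwarz and $\sum_{t>s}\bar M_{t-s}\preceq T\bar M$ give

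$$\frac1T\sum_{t>s}G^{(t)}_s\bar M_{t-s}^{-1}G_s^{(t)\top}\succeq\bar G_s\bar M^{-1}\bar G_s^\top .$$

Applying Jensen's inequality to the other terms, we obtain

$$\mathcal C_n+o(1)\ge\frac{\tau^4}2\|A^{1/2}\bar D\|_F^2+\mathbb E\Big\|\sum_s\bar G_sX(-s/n)\Big\|_A^2+n\sum_s\mathrm{Tr}(A\bar G_s\bar M^{-1}\bar G_s^\top)+\lambda_0|\bar w|. \tag{17}$$

Factors $1-o(1)$ have been absorbed because $\mathcal C_n$ is bounded. In particular, $\bar D\to0$ and $n\sum_s\|\bar G_s\|_F^2=O(1)$. By Cauchy–Schwarz, $\sum_s\|\bar G_s\|_F=O(\sqrt\tau)$.

Define the kernel $f(u)=n\bar G_{\lfloor nu\rfloor}+\bar D\,\mathbf 1\{u<1\}$. The $L^2$ distance between $\int f(u)X(-u)\,du$ and $\sum_s\bar G_sX(-s/n)$ is $O(\sqrt\tau\,n^{-\alpha/2}+\|\bar D\|)=o(1)$.

Fix $\eta\in(0,1)$ and let $w^\eta=(1-\eta)\bar w+\eta|\bar w|\mathbf 1/N$. Then $M_{w^\eta}\succeq\eta m\,\mathrm{Id}$, and $M_{w^\eta}\succeq(1-\eta)\bar M$ for large $n$. Thus (17) implies

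$$\mathcal C_n\ge(1-\eta)\inf_f\mathcal R_X(f,w^\eta)-o(1). \tag{18}$$

The infimum is at least $\Psi(X)$. Let $\eta\downarrow0$.

### E.2 Upper bound

Fix a design $w$ with $M_w\succ0$ and a continuous kernel $f$ supported in $[0,U]$, with $U\ge1$. Continuous kernels suffice in the definition of $\Psi(X)$, by $L^2$ approximation on a bounded interval.

Let $h$ be the power of two in $[Un,2Un)$. Approximate $f$ uniformly on $[0,2U]$ by a matrix polynomial $q$. Set $G_s=q(s/n)/n+D$ for $1\le s<h$, and $G_s=0$ otherwise, where the constant matrix $D$ makes $\sum_sG_s=\mathrm{Id}$. Since $r\to\infty$, this filter eventually belongs to $\mathcal G$. Letting the approximation error tend to zero slowly, we obtain filters in $\mathcal G$, supported on $s<2Un$, with

$$\sum_sG_s=\mathrm{Id},\qquad\max_s\|nG_s-f(s/n)\|\to0. \tag{19}$$

We apply Theorem 1 conditionally on a typical path. Such a path has $h_t\ge\min(t-1,\lfloor n^{3/4}\rfloor)$. Thus $\sum_t\omega_t^4=O(1)$ and $\Omega_{[1,T]}=O(\log n)$. Since $\Lambda=O(\log n)$, the remainders from $O(\log n)$ intervals total $o(\tau)$.

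On $J=(2Un,T]$, use the comparator $(G,w)$. On typical paths, $A_t\to A$ and $C_t(w)\to M_w^{-1}$ uniformly. For $t\in J$, the vector $\sqrt n(\theta_t-(G*\theta)_t)$ has the law of $-\sum_sG_sX(-s/n)$. By (19), this sum converges in $L^2$ to $-\int f(u)X(-u)\,du$. Each variance term, multiplied by $n$, is a convergent Riemann sum. The expected cost on $J$ is therefore at most $\tau(\mathcal R_X(f,w)+o(1))$.

The first step costs $O(1)$. Cover $[2,2Un]$ by the intervals $J_k=[2^{k+1},2^{k+2})$. On $J_k$, compare with the filter equal to $\mathrm{Id}/h'$ on the lags $[h',2h')$, where $h'$ is the largest power of two not exceeding $\min(2^k,n/\sqrt\tau)$. The variance terms total $O(\log n+\sqrt\tau)$. The expected squared bias and the label cost are $O(1)$ on each $J_k$. The initial steps thus cost $o(\tau)$.

Hence $\limsup_n\mathcal C_n\le\mathcal R_X(f,w)$. Take the infimum over $f$ and $w$. Algorithm 1 is admissible, so the lower bound gives convergence. ∎

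## F Proof of Theorem 3

Write $\mathcal B(f)=\sup_\upsilon\|A^{1/2}\hat k_f(\upsilon)\|^2$.

**Lower bound.** Let $\mathcal S$ be the set of matrix spectral measures of real stationary processes in $\mathbb R^d$ whose total trace is at most one. It is convex and weak-* compact. For $\mu\in\mathcal S$, let $\dot X$ be the centered stationary Gaussian process with spectrum $\mu$, and put $X_\mu(u)=\int_0^u\dot X$. Fubini's theorem gives $\int f(u)X_\mu(-u)\,du=-\int k_f(u)\dot X(-u)\,du$. Thus

$$\mathcal R_{X_\mu}(f,w)=\int\mathrm{Tr}\big(A\,\hat k_f(\upsilon)\,\mu(d\upsilon)\,\hat k_f(\upsilon)^*\big)+\mathcal V(f,w).$$

The function $\hat k_f$ is continuous and vanishes at infinity, so this expression is affine and weak-* continuous in $\mu$. It is convex in $(f,w)$. Its maximum over $\mu$ is $\mathcal B(f)+\mathcal V(f,w)$, attained by conjugate rank-one masses at a pair of frequencies $\pm\upsilon$.

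Fan's theorem [22] allows the maximum and infimum to be exchanged when the function is concave and upper semicontinuous on a compact convex set and convex in the other variable. Hence $\Psi(X_\mu)=\Psi^*$ for some $\mu\in\mathcal S$.

With this process, (8) satisfies $\mathbb E\|\theta_t-\theta_{t-1}\|^2\le n^{-3}=\rho^2$. Replace each atypical path by the constant path $\theta^\circ$. The resulting law lies in $\mathcal P_n$, and the cost of any admissible learner changes by $o(1)$. Theorem 2 gives the lower bound.

**Upper bound.** We follow Appendix E.2, with estimates that are uniform over $\mathcal P_n$. Put $\Delta_t=\theta_t-\theta_{t-1}$, and let $\Delta_t^*$ be the largest average of $\|\Delta_u\|$ over intervals ending at $t$.

If $h_t<t-1$, the condition defining $h_t$ fails at $h_t+1$, so $\Delta_t^*\ge(h_t+1)^{-3/2}$. In all cases, then, $\omega_t^4\le4t^{-2}+4(\Delta^*_t)^{4/3}$. The Hardy–Littlewood inequality $\sum_t(\Delta_t^*)^2\le c\sum_t\|\Delta_t\|^2$ and Hölder's inequality give

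$$\mathbb E\sum_t\omega_t^4=O(1+T\rho^{4/3})=O(1).$$

The remainders in Theorem 1 are again $o(\tau)$.

Fix a continuous kernel $f$ and a design $w$ with $M_w\succ0$, and take $G$ as in (19). For $t>2Un$,

$$\theta_t-(G*\theta)_t=\sum_{j\ge0}k_j\Delta_{t-j},\qquad k_j=\sum_{s>j}G_s .$$

The step function $u\mapsto k_{\lfloor nu\rfloor}$ converges to $k_f$ in $L^1$, so its Fourier transform converges uniformly to $\hat k_f$. For $|\upsilon|\le\pi n$, that transform equals $n^{-1}\sum_jk_je^{-ij\upsilon/n}$ times a scalar of modulus in $[2/\pi,1]$. The modulus tends to one uniformly on $|\upsilon|\le\sqrt n$, while $\hat k_f$ tends to zero uniformly outside this range. Parseval's identity therefore gives

$$\mathbb E\sum_{t>2Un}\|\theta_t-(G*\theta)_t\|_A^2\le n^2\big(\mathcal B(f)+o(1)\big)T\rho^2=\tau\big(\mathcal B(f)+o(1)\big).$$

On each initial interval $J_k$, the averaging filter of Appendix E.2 has expected squared bias $O(h'^2T\rho^2)=O(1)$, by Young's inequality. All variance terms are as before. Thus

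$$\limsup_n\sup_{\mathcal P_n}\mathcal C_n\le\mathcal B(f)+\mathcal V(f,w).$$

The right side is $L^2$-continuous in $f$ on any bounded support, so its infimum over continuous kernels and designs is $\Psi^*$. ∎

## G Proofs of Propositions 1 and 2

**Proposition 1.** Write $M=M_w$, $P=P_w$ and $k=k_f$. Then $PMP=Q$, $k(0)=\mathrm{Id}$ and $k'=-f$. By the Itô isometry and completion of the square,

$$\begin{aligned}\mathcal R_X(f,w)&=\int\mathrm{Tr}\big(A[kQk^\top+k'M^{-1}k'^\top]\big)du\\&=\mathrm{Tr}(AP)+\int\mathrm{Tr}\big(A(k'+kPM)M^{-1}(k'+kPM)^\top\big)du .\end{aligned}$$

The last integral is nonnegative. The matrix $PM$ is similar to a positive semidefinite matrix, so $e^{-uPM}$ is bounded for $u\ge0$. For $k(u)=(1-u/U)_+e^{-uPM}$, the last integral is therefore $O(1/U)$. Let $U\to\infty$. ∎

**Proposition 2.** (a) Here $A=\mathrm{Id}/(2d)$ and $M_w=\mathrm{diag}(w)$. Proposition 1 gives $\inf_f\mathcal R_X(f,w)=1/(2d\sqrt{w_j})$. Theorem 2 gives the claim for Algorithm 1.

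If the queries do not depend on labels, the average design $\bar w$ of Appendix E.1 does not depend on $j$. Some $j$ then has $\bar w_j\le K'/d$. Under uniform sampling this inequality holds for every $j$, whatever the sample size rule. In both cases $w_j^\eta\le K'/d$. Pass to a subsequence with $j$ fixed, apply (18), and let $\eta\downarrow0$.

(b) Let $\Gamma$ maximize $\det M_\Gamma$ over probability vectors. The Kiefer–Wolfowitz theorem [21] states that $\mathrm{Tr}(M_\Gamma^{-1}H(x_i,\theta^\circ))\le d$ for all $i$. Hence $H(x_i,\theta^\circ)\preceq dM_\Gamma$, and $M_w\preceq M_{dK\Gamma}$ for every $w\in\mathcal W$. The claim follows because $\mathcal V$ is nonincreasing in the information matrix. ∎
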